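# Differential Value Functions and Whittle's Conjecture for Hidden Markov Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Whittle conjectured that his index policy for restless bandits is asymptotically optimal as the number of arms grows. The conjecture fails for general arms. It has remained open in the standard model of exploration in a changing environment, where each arm is a hidden two-state Markov chain. We settle it for nonnegatively correlated chains, and the answer has two parts. If the arms are identical and $M$ are sampled at each step, the index policy loses at most $\rho\sqrt M/(2(1-\rho))$ per step, where $\rho$ is the autocorrelation. This holds for any number of arms and any observation noise. If the arms are not identical, the conjecture is false: for three classes of perfectly observed arms, the policy loses a fixed fraction of the optimal reward. The analysis starts from a representation for the gradient of the value function.

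## 1 Introduction

A learner who can sample only a few of many changing options must decide when to revisit those that looked bad. In the model considered here there are $N$ arms, each an independent Markov chain on $\{0,1\}$ ("bad" and "good") that is unaffected by the learner's actions. Exactly $M$ arms are activated at each step. An active arm in state $i$ earns $Bi$, where $B>0$ is its weight, and produces an observation with density $f_i$. Passive arms earn and reveal nothing.

**Assumption A1.** If an arm is good with probability $x$, then one step later it is good with probability
$$Tx=\xi+\rho(x-\xi),\qquad 0<\xi<1,\quad 0\le\rho<1 .$$

No condition is placed on $f_0,f_1$. Arms with the same parameters form a *class*.

### 1.1 Value functions and indices

The *belief* $x$ is the conditional probability that an arm is good. Let $O\phi(x)$ be the expected value of $\phi$ at the posterior after one observation. The passive and active transition operators are
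$$P_0\phi=\phi\circ T,\qquad P_1\phi=O(\phi\circ T).$$
For one arm with $B=1$, a charge $\lambda$ per activation and a discount factor $\beta\in(0,1]$, the Bellman equation is
$$U(x)+g=\max\{\beta P_0U(x),\;x-\lambda+\beta P_1U(x)\}. \tag{1}$$
If $\beta<1$, the value function is $U+g/(1-\beta)$. If $\beta=1$, then $g$ is the optimal average reward.

The arm is *indexable* if the set of passive beliefs grows with $\lambda$. Its index $m(x)$ is then the charge at which both actions are optimal at $x$. The average-reward index is the limit as $\beta\uparrow1$. *Whittle's policy* activates the $M$ arms with the largest values of $Bm(x)$, breaking ties within a class in favour of larger beliefs.

Let $R^*$ be the optimal long-run expected reward per step. Let $\underline R$ and $\overline R$ be the lower and upper limits of the average expected reward of Whittle's policy.

### 1.2 Whittle's conjecture

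The conjecture [17] is that $R^*-\underline R=o(N)$ when $M/N$ and the class proportions are fixed. Weber and Weiss [16] proved it under a global attractor hypothesis on the fluid limit, and gave a finite-state counterexample without that hypothesis. Extensions and rates appear in [15, 5]. Other policies avoid the hypothesis [7].

For hidden Markov arms with perfect observation, Liu and Zhao [10] computed the index. The policy is optimal when these arms are identical [1, 2], and a modified index gives a factor-two approximation in general [6]. Ouyang, Eryilmaz and Shroff [14] studied the conjecture for two classes. They proved local optimality, and global optimality under a recurrence assumption that they checked numerically.

With noisy observations, optimality for identical arms is known only under parameter restrictions [11, 9]. So is optimality of threshold policies for one arm, which was conjectured in [12]. Niño-Mora [13] leaves a parameter regime open for one-sided errors, and his two-class experiments give no evidence of asymptotic optimality. Li [8] recently proved a related threshold theorem for moving-target search.

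### 1.3 The differential approach

Devraj, Kontoyiannis and Meyn [3] proposed working with the gradient of a value function. They use an identity $\nabla P=Q\nabla$, in which $Q$ carries an additional discount that keeps the gradient bounded as $\beta\uparrow1$.

Here the additional discount is $\rho$, for both actions and every observation model. Differentiation also removes $\lambda$ from the equation of a threshold policy. These facts let us solve (1) and show that each class is stable when given a fixed budget. Instability can therefore come only from moving budget between classes. We compute the sensitivity of a class to such movement and find that it can sustain an oscillation.

### 1.4 Summary of contributions

**Theorem 1.1.** *Consider identical arms satisfying A1, with $B=1$. For every observation model, all $M\le N$ and all initial beliefs,*
$$R^*-\underline R\le\frac{\rho\sqrt M}{2(1-\rho)} .$$

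Since $R^*\ge\xi M$, the relative loss is $O(M^{-1/2})$ uniformly in $N$.

**Theorem 1.2.** *There are three classes of perfectly observed arms satisfying A1, with fixed class proportions and a fixed ratio $M/N$ (up to rounding), and a constant $c_*>0$, such that*
$$\overline R\le R^*-c_*N$$
*for all large $N$ and all initial beliefs.*

The failure can be repaired by giving each class a fixed quota (Proposition 3.2). The counterexample is obtained by taking a time-scale parameter large, and we give no numerical value for $c_*$.

Section 2 develops the gradient representation. Theorems 1.1 and 1.2 are proved in Sections 3 and 4. Two longer arguments are placed in the appendices.

## 2 Representations

### 2.1 Gradients of the transition operators

**Lemma 2.1.** *There are positive operators $\tilde P_0,\tilde P_1$ on $L^\infty[0,1]$, with $\tilde P_a1=1$, such that for Lipschitz $\phi$,*
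$$(P_a\phi)'=\rho\,\tilde P_a\phi' .$$

*Proof.* The operator $O$ fixes affine functions, because the posterior has mean $x$. It also preserves nondecreasing functions. Indeed, the posterior increases with $x$ and with the likelihood ratio, and this ratio is stochastically larger in state 1.

Applying these facts to $\|\phi'\|_\infty x\pm\phi$ shows that $O\phi$ is Lipschitz. The map $\phi'\mapsto(O\phi)'$ is therefore well defined, is positive, and fixes 1. Finally, $(\phi\circ T)'=\rho\,\phi'\circ T$. ∎

### 2.2 The gradient of the value function

Fix a threshold $z\in(0,1)$. On Lipschitz functions vanishing at $z$, define
$$\mathcal B_zU(x)=\begin{cases}\beta P_0U(x)-\beta P_0U(z),&x\le z,\\ x-z+\beta P_1U(x)-\beta P_1U(z),&x\ge z.\end{cases}$$
By Lemma 2.1, this map contracts the Lipschitz norm by $\beta\rho<1$. Its fixed point $U$ satisfies
$$U'=\sum_{t\ge0}(\beta\rho)^t\tilde P^t\mathbf 1_{(z,1]},$$
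where $\tilde P$ acts as $\tilde P_0$ below $z$ and as $\tilde P_1$ above it. Set
$$g=\beta P_0U(z),\qquad m(z)=z+\beta(P_1-P_0)U(z),$$
and define the advantage of activation by $D(x)=x-m(z)+\beta(P_1-P_0)U(x)$.

**Proposition 2.2.** *For every $\beta\in(0,1]$, the function $D$ is negative on $[0,z)$ and positive on $(z,1]$. Hence $(U,g)$ solves (1) with $\lambda=m(z)$.*

The proof is in Appendix A. Since $D(0)=-m(z)$ and $D(1)=1-m(z)$, we have $0<m(z)<1$.

**Proposition 2.3.** *The function $m$ is the Whittle index. It is continuous and nondecreasing, and strictly increasing if $\beta<1$.*

*Proof.* The fixed points have Lipschitz constant at most $1/(1-\rho)$. Any uniform limit of them, as $(z,\beta)$ converges, is the fixed point for the limiting parameters. Thus $m$ is jointly continuous in $z$ and $\beta$.

For $\beta<1$, the charge determines the value function and hence the unique zero of $D$. So $m$ is injective. Appendix A shows that $m(z)=z$ for $z\le T0$ and for $z\ge T1$. Therefore $m$ is an increasing bijection of $(0,1)$, which gives indexability. Now let $\beta\uparrow1$. ∎

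In Sections 3 and 4 we take $\beta=1$. Call an action *wrong* if it does not attain the maximum in (1). Summing (1) along any sequence of actions $a_t\in\{0,1\}$ chosen by a policy gives
$$\mathsf E\sum_{t<n}(x_t-\lambda)a_t=ng-\mathsf E\sum_{t<n}|D(x_t)|\mathbf 1\{a_t\text{ wrong}\}+O(1), \tag{2}$$
with an error bounded uniformly in $n$ and $z$.

## 3 Identical Arms

Let $\mu$ be a distribution of beliefs with quantile function $F^{-1}$, and let $\alpha\in[0,1]$. Draw $v$ uniformly from $[0,1]$, start at $F^{-1}(v)$, and activate if $v>1-\alpha$. Denote the law of the next belief by $\Psi_\alpha\mu$.

**Lemma 3.1.** *The map $\Psi_\alpha$ contracts the Wasserstein distance $W_1$ by the factor $\rho$.*

*Proof.* Use the same $v$ for two initial laws. This coupling is optimal, and both copies take the same action $a$. Lemma 2.1 and Kantorovich duality give $W_1(P_a(x,\cdot),P_a(x',\cdot))\le\rho|x-x'|$. ∎

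Let $\mu_\alpha$ be the fixed point, and let $r(\alpha)=\int_{1-\alpha}^1F^{-1}(v)\,dv$ be its reward. Some $z\in[T0,T1]$ separates its active mass from its passive mass. For this $z$, Proposition 2.2 shows that no action is wrong. Applying (2) for this threshold and for all others gives
$$r(\alpha)=\min_z\{g(z)+m(z)\alpha\}. \tag{3}$$

**Proof of Theorem 1.1.** Put $\alpha=M/N$. Summing (2) over the arms and using (3) gives $R^*\le Nr(\alpha)$.

By Proposition 2.3, Whittle's policy activates the $M$ largest beliefs. If $\mu_t$ is the empirical distribution of beliefs, the conditional mean of $\mu_{t+1}$ is $\Psi_\alpha\mu_t$. Only $M$ beliefs move randomly. They do so independently, within an interval of length $\rho$. Integrating the standard deviation of the empirical distribution function over this interval gives
$$\mathsf E\,W_1(\mu_{t+1},\Psi_\alpha\mu_t)\le\frac{\rho\sqrt M}{2N}.$$
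Lemma 3.1 now yields
$$\limsup_{t\to\infty}\mathsf E\,W_1(\mu_t,\mu_\alpha)\le\frac{\rho\sqrt M}{2N(1-\rho)}.$$
The reward per arm is 1-Lipschitz in $W_1$, and the result follows. ∎

**Proposition 3.2.** *For finitely many classes there are quotas $M_k$, with sum $M$, such that activating the $M_k$ largest beliefs in each class $k$ loses at most*
$$\sum_kB_k\Big(1+\frac{\rho_k\sqrt{M_k}}{2(1-\rho_k)}\Big)$$
*in average reward.*

*Proof.* Let $N_k$ be the class sizes. By (2) and (3), $R^*$ is at most the maximum of $\sum_kB_kN_kr_k(\alpha_k)$ subject to $\sum_kN_k\alpha_k=M$. Each $r_k$ is 1-Lipschitz, so rounding a maximizer costs at most $\sum_kB_k$. Apply the preceding proof to each class. ∎

## 4 Three Classes of Arms

### 4.1 Construction

Observations are now perfect. An arm is *held* if it was seen to be good at the previous step. It is *waiting*, with age $a$, if it was last seen $a$ steps ago and was bad. Its belief is then $z_a=\xi(1-\rho^a)$.

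Suppose held arms are activated, and waiting arms are activated at age $a$. A cycle between bad observations has on average $R_a=z_a/(1-T1)$ successes, $1+R_a$ activations and $a+R_a$ steps. At the charge $m(z_a)$, ages $a$ and $a+1$ give the same gain. Solving for the index $I(a)=Bm(z_a)$ recovers the formula of [10]:
$$\frac B{I(a)}=1+\frac{(1-\rho)(1-z_a)}{\xi\,n_a},\qquad n_a=1-\rho^a-a(1-\rho)\rho^a. \tag{4}$$
Since $n_{a+1}-n_a=(a+1)(1-\rho)^2\rho^a$, the index increases strictly with age. Held arms rank above all waiting arms of their class.

Positive constants $\tau,c,\delta$ are chosen in Section 4.2. Let $P$ be a large perfect square, and put $\varepsilon=P^{-1/2}$ and $a_0=\lfloor\tau P\rfloor$. Terms $o(1)$ refer to $P\to\infty$.

- **Class 2** has $\xi=1/2$ and $\rho=e^{-1/P}$. By (4), for $a=P+O(\sqrt P)$ the increments of $\log I_2(a)$ are $(1+o(1))c_2/P^2$, with an absolute constant $c_2>0$. Choose $B_2$ so that $I_2(P-1)<1<I_2(P)$.
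- **Class 1** has $\xi=P^{-3}$ and $\rho=e^{-\mu/P}$, where $\mu=O(\log P)$ is the larger root of $\tau\mu^2e^{-\tau\mu}=cc_2/P$. By (4), for $a=a_0+O(\sqrt P)$ the increments of $\log I_1(a)$ are $(1+o(1))cc_2/P^2$. Choose $B_1$ so that $I_1(a_0-1)<1<I_1(a_0)$.
- **Class 3** has $\xi=1/2$ and $\rho=0$. Choose its constant index strictly between $I_1(a_0+\sqrt P)$ and $I_1(a_0+\sqrt P+1)$.

For bounded $y$, the ranking by index therefore matches
$$\text{class 1 at age }a_0+y\sqrt P\quad\text{with}\quad\text{class 2 at age }P+(cy+o(1))\sqrt P. \tag{5}$$

The *nominal rule* activates every arm whose index exceeds 1. Given a large $K$, choose $N_1$ and $N_2$ so that, in its steady state, the two classes produce on average $K$ and $K/P$ bad observations per step. Take $N_3=\delta\varepsilon K$, and let $M$ be the nominal mean number of active arms.

All four numbers are proportional to $K$ and are rounded to integers. In particular $N_2\le2K$. We fix $P$ before letting $K\to\infty$.

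Class 1 is served essentially in rotation. Class 2 interacts with it to produce an oscillation, and class 3 limits the amplitude.

### 4.2 A delay equation

At step $n$, put $t=n/P$ and define three variables:

- $y(t)$, where $a_0+y(t)\sqrt P$ is the largest waiting age in class 1;
- $\sigma(t)$, the fraction of class 3 that is not activated;
- $\zeta(t)$, where $N_2/2+\varepsilon K\zeta(t)$ is the sum of the class 2 posteriors after the observations.

We identify measures on $[0,\infty)$ with their Laplace transforms. Put $\kappa=(1+e^{-1})/2$, and let $\varpi$ be the probability measure $\kappa\delta_1+\tfrac12e^{-x}\mathbf 1_{[0,1]}dx$. Define
$$\Theta_\ell(s)=\frac{1-e^{-\ell s}}{1-\varpi(s)},\qquad\Theta=\Theta_1,\qquad S=1-\kappa\Theta,\qquad\Lambda(s)=\frac{1-e^{-\tau s}}s.$$

On some half-plane $\operatorname{Re}s>-\alpha_0$, the function $1-\varpi$ has only a simple zero at 0. There $\Theta_\ell$ equals $(1-e^{-\ell s})/(1-\kappa e^{-s})$ plus an analytic term of order $1/|s|$. By the Paley–Wiener theorem for $H^2$, $\Theta_\ell$ is a finite signed measure with exponential tails, uniformly for bounded $\ell$.

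We will show that the system follows the equation
$$y=\Lambda*(-cS*y+\Theta*\zeta_0-\delta\sigma)+e, \tag{6}$$
where $\zeta_0$ approximates $\zeta$ and $e$ is a small error. All functions vanish for $t\le0$, and
$$0\le\sigma\le1,\qquad\sigma=0\text{ if }y<1-\delta,\qquad\sigma=1\text{ if }y>1+\delta. \tag{7}$$
The kernel $-S$ is the sensitivity of the class 2 load to its waiting age.

**Lemma 4.1.** *There are $\tau>1$, $c_0>0$ and $\omega>2\pi$ such that the only zeros of $1+c_0\Lambda S$ in $\operatorname{Re}s\ge0$ are simple zeros at $\pm i\omega$. The residue $r_0$ of its reciprocal at $i\omega$ satisfies*
$$\operatorname{Re}r_0>0,\qquad\operatorname{Re}\big(r_0/S(i\omega)\big)<0 .$$

*Proof.* Put $E(s)=1+s/(cS(s))$ and $J(\omega)=-2\operatorname{Im}S(i\omega)/\omega$. Then
$$1+c\Lambda S=\frac{cS}s\big(E-e^{-\tau s}\big),\qquad|E(i\omega)|^2=1+\frac{\omega^2(1-cJ(\omega))}{c^2|S(i\omega)|^2}. \tag{8}$$
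A zero at $i\omega\ne0$ thus requires $cJ(\omega)=1$. There is no zero at 0, because the mean of $\varpi$ exceeds $\kappa$ and so $S(0)>0$.

*The function $J$ has a unique positive maximum.* Direct calculation gives
$$\Theta(i\omega)=\frac{2(1+i\omega)}{(1+\kappa)(w+i\omega)},\qquad J=\frac{4\kappa}{1+\kappa}\,\frac{w-1}{w^2+\omega^2},$$
where $w=(1+2(1-\kappa)v\cot v)/(1+\kappa)$ and $v=\omega/2$.

Since $\kappa>2/3$, the inequality $w>1$ implies $v\cot v>1$. Hence $J\le0$ on $(0,2\pi]$. For fixed $\omega$, the largest possible value of $(w-1)/(w^2+\omega^2)$ is $1/(2+2\sqrt{1+\omega^2})$, attained at $w=1+\sqrt{1+\omega^2}$. This bound decreases with $\omega$. It is attained somewhere in $(2\pi,3\pi)$, where $w$ falls from $+\infty$ to below 1. So every maximizer lies in this interval.

There $w$ is decreasing, and it is convex wherever $w>1$, because $(v\cot v)''=2(v\cot v-1)/\sin^2v$. Thus $w^2+\omega^2$ is a strictly convex function of $w$, and its ratio to $w-1$ has a unique minimizer. Let $\omega_*$ be the corresponding frequency.

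*Choice of parameters.* Take $c=1/J(\omega_*)$, so that $|E(i\omega_*)|=1$. Choose $\tau>1$ with $e^{-i\omega_*\tau}=E(i\omega_*)$, large enough that $\operatorname{Re}(\tau+E'/E)>0$ at $i\omega_*$.

For smaller gains there are no imaginary zeros, and $\Lambda S\to0$ at infinity. Raising the gain from 0 therefore shows that there are no zeros in the open right half-plane. The only imaginary zeros are $\pm i\omega_*$, and they are simple.

Now move $\omega$ slightly to the right of $\omega_*$, so that $J'(\omega)<0$. Set $c_0=1/J(\omega)$, and adjust $\tau$ continuously to keep $e^{-i\omega\tau}=E(i\omega)$. Rouché's theorem preserves the assertion about zeros.

Write $\tau+E'/E=p-iq$ at $i\omega$. Then $p>0$, and $q=\frac d{d\omega}\log|E(i\omega)|$ is small and positive by (8). Using $c_0S+i\omega=c_0\bar S$, we obtain
$$r_0=\frac{i\omega S}{c_0|S|^2(p-iq)}.$$
The real part of $r_0/S$ has the sign of $-q$. The real part of $r_0$ is positive for small $q$, since $\operatorname{Im}S<0$. ∎

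Fix these parameters and put $c=c_0+\delta^2$. The next proof uses classical averaging.

**Lemma 4.2.** *Let $\delta$ be sufficiently small. Suppose (6) and (7) hold on $[0,t_1]$, with $\zeta_0=0$, $|e|\le\delta^3$ and $|y|\le4$. Then $|y|\le3$. If $|y(t_0)|\ge2/3$, every unit interval in $[t_0,t_1]$ contains a point where $|y|\ge1/8$.*

*Proof.* Equation (6) reads $y+c_0\Lambda*S*y=f$, where
$$f=-\delta^2\Lambda*S*y-\delta\Lambda*\sigma+e=O(\delta).$$
Subtract 1 and the two pole terms from $1/(1+c_0\Lambda S)$. The remainder is analytic and $O(1/|s|)$ on a half-plane extending past the imaginary axis, so it has an integrable kernel. Consequently,
$$y(t)=\operatorname{Re}\big(A(t)e^{i\omega t}\big)+O(\delta),\qquad A(t)=2r_0\int_0^te^{-i\omega s}f(s)\,ds.$$
The function $A$ is $O(\delta)$-Lipschitz. Thus $y(s)=\operatorname{Re}(A(t)e^{i\omega s})+O(\delta(1+|t-s|))$. We substitute this into $f$ and compute the increment $\Delta A$ over one period, using $\Lambda S=-1/c_0$ at $i\omega$.

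If $1/4\le|A|\le1/2$, then $\Lambda*\sigma$ vanishes throughout the period, and
$$\Delta A=\frac{2\pi\delta^2r_0}{\omega c_0}A+O(\delta^3).$$
If $3/2\le|A|\le5/2$, then on the relevant bounded interval $\sigma(s)=\mathbf 1\{\operatorname{Re}(Ae^{i\omega s})>1\}$ outside a set of measure $O(\delta)$. This gives
$$\Delta A=\frac{4\delta r_0}{\omega c_0S(i\omega)}\sqrt{1-|A|^{-2}}\;\frac A{|A|}+O(\delta^2).$$

By Lemma 4.1, $|A|$ increases over a period in the first band and decreases in the second. It changes by only $O(\delta)$ within a period. Hence $|A|\le5/2$ always, and $|A|\ge1/4$ once it has reached $1/2$. Both claims follow, since the period is less than 1. ∎

Call a step *calm* if, throughout the preceding $(\tau+3)P$ steps, the empirical belief distribution of each class is within total variation $d_0$ of its nominal stationary law. The tolerance $d_0=d_0(P)>0$ is taken as small as needed. Over a calm window, $y$ and $\zeta$ are $o(1)$, and the class 1 beliefs sum to at most $K/P$.

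**Lemma 4.3.** *There are $C,\eta_0>0$, independent of $P$ and $K$, with the following property for large $P$ and then large $K$. Let $\zeta_0$ be 1-Lipschitz, bounded by 1, and zero for $t\le0$. Suppose step 0 is calm, $|y|\le3$ before step $n$, and at each step up to $n$,*

*(i) $|\zeta-\zeta_0|\le\eta$, where $\eta\le\eta_0$;*

*(ii) at most $KP^{-3/4}$ arms of class 1 are seen to be good.*

*Then (6) and (7) hold on $[0,n/P]$, with $|y|\le4$ and $|e|\le C\eta+o(1)$, uniformly in $n$.*

The proof is in Appendix B.

### 4.3 Proof of Theorem 1.2

As in Freidlin–Wentzell theory [4], we compare the cost of starting the oscillation with the cost of stopping it. Fix a small $\delta$, and then $\eta\le\min(\eta_0,1)$ with $C\eta<\delta^3/2$. In Steps 1 and 2 we condition on any history for which step 0 is calm.

**Step 1: Large disturbances are rare.** Say that a step is *regular* if $|\zeta|\le\eta$ and (ii) holds. Given the history at time 0, the hidden chains are independent. A sum of posteriors is a conditional expectation of a sum of states. Jensen's inequality and Hoeffding's lemma therefore give
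$$\mathsf P(|\zeta(t)|>\eta)\le2e^{-\eta^2K/(6P)}.$$
The number of good class 1 arms has mean at most $K/P$. By the Chernoff bound, (ii) fails with probability at most $e^{-K/P}$.

Put $n_1=\lfloor e^{\eta^2K/(12P)}\rfloor$. All steps up to $n_1$ are regular, except with probability at most $3e^{-\eta^2K/(12P)}$. As long as the steps are regular, Lemmas 4.2 and 4.3 apply by induction, with $\zeta_0=0$.

**Step 2: A smaller disturbance starts the oscillation.** Let $\nu=\eta/7$, and define $\zeta_0$ by
$$\zeta_0'+\zeta_0=-\nu(1-\kappa)\mathbf 1_{[0,\pi/\omega]},\qquad\zeta_0(0)=0.$$
Let $y_\nu$ solve (6) with this $\zeta_0$ and with $\sigma=e=0$. Its transform is $\Lambda\Theta\hat\zeta_0/(1+c\Lambda S)$.

The denominator has a zero at $i\omega+\delta^2r_0/c_0+O(\delta^4)$, which lies in the open right half-plane. The numerator is nonzero near $i\omega$. Hence $y_\nu$ is unbounded. Let $t_0$ be the first time that $|y_\nu|=3/4$. This time does not depend on $P$.

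Now change the law of the observations. During the first $\lfloor\pi P/\omega\rfloor$ steps, multiply by $1+\nu\varepsilon$ the probability that a held class 2 arm is seen to be bad. This probability is $(1-e^{-1/P})/2\le1/(2P)$. Bounding Bernoulli relative entropy by chi-squared divergence shows that the new law $\tilde{\mathsf P}$ satisfies
$$\mathrm{KL}(\tilde{\mathsf P}\,\|\,\mathsf P)\le\nu^2K/P.$$

Under $\tilde{\mathsf P}$, the sum of the posteriors in each class follows its linear mean recursion, plus the imposed drift and martingale increments. For fixed $P$, the martingale terms are $o(K)$ in probability over the first $t_0P$ steps. The drift contributes at most $\nu+o(1)$ to $|\zeta|$. These steps are therefore regular with probability tending to one as $K\to\infty$.

During them, Appendix B shows that the number of held class 2 arms is $(2(1-\kappa)+o(1))K$. The recursion then gives $\zeta=\zeta_0+o(1)$. Lemma 4.3 with this $\zeta_0$, together with Gronwall's inequality, gives $|y-y_\nu|\le1/20$ on $[0,t_0]$ for large $P$. Here $\sigma$ remains zero by (7).

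Fix such a $P$. The event $\mathcal E=\{|y(t_0)|\ge2/3\}$ has $\tilde{\mathsf P}(\mathcal E)\ge1/2$ for large $K$. The entropy inequality gives
$$\mathsf P(\mathcal E)\ge\exp\Big(-\frac{\mathrm{KL}+\log2}{\tilde{\mathsf P}(\mathcal E)}\Big)\ge\tfrac14e^{-\eta^2K/(24P)}.$$

**Step 3: Calm steps are rare.** Put $n_0=\lceil(t_0+1)P\rceil$. Call a calm step $n$ a *departure* if no step in $(n+n_0,n+n_1]$ is calm. By Steps 1 and 2 and Lemma 4.2, each calm step is a departure with conditional probability at least $\frac18e^{-\eta^2K/(24P)}$.

Any $n_1$ consecutive steps contain at most $n_0+1$ departures. The long-run expected frequency of calm steps is therefore at most
$$8(n_0+1)e^{\eta^2K/(24P)}/n_1,$$
which tends to zero as $K\to\infty$.

**Step 4: The loss is linear in $N$.** Apply (2) to class $k$ with charge $1/B_k$. An action is wrong exactly when it departs from the nominal rule. In classes 1 and 2 the threshold lies strictly between two consecutive values $z_a$. After a bounded number of steps, all beliefs are therefore bounded away from their thresholds, and each wrong action costs at least a positive constant.

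The nominal kernel $\Pi_k$ is uniformly ergodic, since in bounded time it enters a finite irreducible aperiodic set. The empirical distribution of class $k$ satisfies $\mu_{n+1}=\mu_n\Pi_k$ up to an error. The expected total variation of this error is at most twice the expected fraction of wrong actions, plus $O(N^{-1/2})$.

Iterating over a fixed mixing window shows that, if the average fraction of wrong actions were sufficiently small, at least half of the steps would be calm. Step 3 excludes this. By (2), for some $c'>0$ and all large $N$,
$$\overline R\le\sum_kB_kN_kg_k+M-c'N.$$

Finally, the nominal law of class $k$ is the fixed point of $\Psi_{\alpha_k}$, where $\alpha_k$ is its nominal activation rate. Quotas close to $N_k\alpha_k$ therefore earn $\sum_kB_kN_kg_k+M-O(\sqrt N)$, by Section 3. This proves the theorem with $c_*=c'/2$. ∎

## 5 Conclusions

Within one class, activating the largest beliefs is a contraction, and it is asymptotically optimal under arbitrary observation noise. Across classes, the index policy can amplify fluctuations in the share of the budget that each class receives. Some stability hypothesis, such as the recurrence assumption of [14], is therefore needed in general, even with perfect observation. Fixed quotas remove the difficulty.

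The example uses three classes and unequal weights. We do not know whether two classes, or equal weights, suffice. Negative correlation and action-dependent transitions are not treated.

## Appendix A. Proof of Proposition 2.2

Notation introduced here is local to this appendix. Put $\gamma=\beta\rho$, $\lambda=m(z)$, $W=\beta P_0U-g$ and $Q=x-\lambda+OW$. Then $U=W$ on $[0,z]$, $U=Q$ on $[z,1]$, and $D=Q-W$.

Extend functions homogeneously by $\phi(u,v)=(u+v)\phi(u/(u+v))$. Then $O\phi(u,v)=\int\phi(uf_1,vf_0)$, so $O$ preserves convexity.

**Extreme thresholds.** If $z\le T0$, then $\mathcal B_z$ preserves functions that are affine on $[z,1]$. Thus $W$ is affine, $\lambda=z$ and $D=x-z$.

If $z\ge\xi$, then $\mathcal B_z$ preserves convex nondecreasing functions that vanish on $[0,z]$. Below $z$ we get $D'\ge1$. Above $z$, $D'=U'-\gamma U'\circ T\ge(1-\gamma)U'>0$. If $z\ge T1$, then $W=0$ and $\lambda=z$.

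**Preliminaries.** Assume now that $T0<z<\xi$, and let $z'=T^{-1}z$. Derivatives of convex functions are taken left-continuous. We identify a belief with its log-odds, and measure lengths of intervals in log-odds. For convex Lipschitz $\phi$, define the measures
$$\phi^{[0]}=x\,\phi''(dx),\qquad\phi^{[1]}=(1-x)\,\phi''(dx).$$
They are the Stieltjes measures of $-\partial_v\phi$ and $\partial_u\phi$. We use three facts.

**(F1)** Let $L=\log(f_1/f_0)$, and let $\mathsf E_i$ denote expectation in state $i$. Differentiating the formula for $O$ gives $(O\phi)^{[i]}(J)=\mathsf E_i\phi^{[i]}(J+L)$. Infinite values of $L$ contribute zero.

**(F2)** The measure $W^{[i]}$ is obtained by pulling $U^{[i]}$ back through $T$ and multiplying by a weight. The weights are $\gamma x/Tx$ and $\gamma(1-x)/(1-Tx)$. Both are at most $\theta=\max\{\rho/T1,\rho/(1-T0)\}<1$.

**(F3)** The map $T$ is increasing and nonexpansive in log-odds, since concavity gives $Tx(1-Tx)\ge\rho x(1-x)$. Hence the length of $[x,Tx)$ decreases with $x$.

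Let $\|\mu\|$ be the supremum of the mass that $\mu$ gives to half-open intervals no longer than $[z',z)$. Suppose $U,W,Q$ are convex, and put $C_i(x)=W^{[i]}[x,Tx)$. For $x<y\le z'$, (F2) and $U=W$ below $z$ give
$$C_i(y)-C_i(x)=W^{[i]}[Tx,Ty)-W^{[i]}[x,y)\ge0. \tag{9}$$
An admissible interval starting at $x\le z'$ lies in $[x,Tx)$. One starting above $z'$ is mapped by $T$ to an admissible interval on which $U=Q$. Therefore
$$\|W^{[i]}\|\le\max\{C_i(z'),\ \theta\|Q^{[i]}\|\}. \tag{10}$$
Writing $q=Q'$, we also have
$$C_0(z')+C_1(z')=W'(z)-W'(z')=(1-\gamma)\gamma\,q(Tz). \tag{11}$$

**Step 1: Convexity.** Given a function $q=Q'$, define $U'=q$ above $z$, and extend it by $U'=\gamma U'\circ T$ on $[0,z]$. Put $W'=\gamma U'\circ T$ and $q^+=1+(OW)'$. The map $q\mapsto q^+$ is a monotone $\gamma$-contraction. Starting from zero, its iterates increase to the true $Q'$.

We show inductively that $q$ is nondecreasing and
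$$\|Q^{[0]}\|\le z(1-\gamma)\gamma\,q(Tz).$$
Applied to $[z,Tz)$, this bound gives $q(z)\ge\gamma q(Tz)$. Thus $U'$ has no downward jump at $z$, and the recursion makes $U$ and $W$ convex. Relations (9)–(11) use only derivatives, so they hold for these iterates.

Now $q^+$ is nondecreasing. By (F1), (10) and (11), it satisfies the displayed bound, since $q^+\ge q$. Passing to the limit shows that the true $Q$, $U$ and $W$ are convex.

**Step 2: Beliefs above $z'$.** At the fixed point, (F1) and (10) give $\|Q^{[i]}\|\le C_i(z')$. Adding these bounds and using (11),
$$q(Tx)-q(x)\le(1-\gamma)\gamma\,q(Tz),\qquad x>z'.$$
Taking $x=z$ gives $q(z)>\gamma q(Tz)$, because $q\ge1$. Hence for $x>z'$,
$$D'(x)=q(x)-\gamma q(Tx)\ge(1-\gamma)\big(q(Tx)-\gamma q(Tz)\big)>0.$$
Since $D(z)=0$, the required signs hold on $[z',1]$.

**Step 3: Beliefs below $z'$.** Convexity gives $\lambda\ge z$, so $D(0)<0$. For $0<x<z'$ we show
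$$\frac{D(x)}{1-x}\le\frac{D(Tx)}{1-Tx}. \tag{12}$$
Iterating until the orbit enters $[z',z)$ then completes the proof.

Let $s$ and $s+h$ be the log-odds of $x$ and $Tx$. Put
$$V_\phi(y)=\phi^{[0]}[y,y+h),\qquad\Delta_\phi(y)=\phi(e^h,e^{-y})-\phi(1,e^{-y}).$$
Then $\Delta_\phi'=e^{-y}V_\phi$ and $\Delta_\phi(\infty)=(e^h-1)\phi(1)$. Inequality (12) says that $\Delta_D(s)\ge0$, and (F1) gives
$$\Delta_D(s)=(e^h-1)(1-\lambda)-\int_s^\infty e^{-y}\big[\mathsf E_0V_W(y+L)-V_W(y)\big]dy.$$

*Truncation.* Let $c=V_W(s)$. By (F3) and (9), $V_W\le c$ below $s$, and $V_U\ge c$ between $s$ and $z'$. The latter bound also holds for $z'<y\le z$, since (F2) gives
$$U^{[0]}[y,Ty)\ge W^{[0]}[y,z)+W^{[0]}[z',y)=C_0(z').$$
Above $z$ we have $V_U(y)=\mathsf E_0V_W(y+L)$.

Split $V_W=(V_W\wedge c)+(V_W-c)^+$. The second part vanishes below $s$, and $\mathsf E_0e^L\le1$. Its contribution to the integral is therefore nonpositive. For the first part, $\mathsf E_0(V_W\wedge c)(y+L)\le V_U(y)\wedge c$ for all $y\ge s$. Thus
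$$\Delta_D(s)\ge(e^h-1)(1-\lambda)-\int_s^\infty e^{-y}(V_U\wedge c-V_W\wedge c)\,dy. \tag{13}$$

*Comparison of quantiles.* Let $\mu$ be a finite measure on $[a,\infty)$, with quantile function $t(v)$ for $0<v\le|\mu|$. Set $t(v)=a$ for $v\le0$. Then
$$\int_a^\infty e^{-y}\big(\mu[y,y+h)\wedge c\big)dy=\int_0^{|\mu|}\big(e^{\ell(v)}-1\big)e^{-t(v)}dv, \tag{14}$$
where $\ell(v)=h\wedge(t(v)-t(v-c))$. To see this, count the first $c$ units of mass in each window. The unit $v$ is counted exactly when $t(v)-\ell(v)<y\le t(v)$.

Apply (14) to $U^{[0]}$ on $[s+h,\infty)$ and to $W^{[0]}$ on $[s,\infty)$. By (F2) and (F3), the second measure is obtained from the first by discarding mass and expanding distances. Both operations can only increase $\ell$ for each unit that remains.

The factor $e^{-t(v)}dv$ is the corresponding element of $U^{[1]}$ or $W^{[1]}$. It decreases under the same correspondence, by (F2). Since $\ell\le h$,
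$$\int_{s+h}^\infty e^{-y}(V_U\wedge c)\,dy-\int_s^\infty e^{-y}(V_W\wedge c)\,dy\le(e^h-1)\big(U^{[1]}[s+h,\infty)-W^{[1]}[s,\infty)\big).$$
The remaining part of the integral in (13) is at most
$$ce^{-s-h}(e^h-1)\le(e^h-1)W^{[1]}[s,s+h).$$
Combining these bounds,
$$\frac{\Delta_D(s)}{e^h-1}\ge1-\lambda-\big(U^{[1]}-W^{[1]}\big)[s+h,\infty).$$
Since $U=W$ near $Tx$, the last measure term equals $U(1)-W(1)=1-\lambda$. This proves (12). ∎

## Appendix B. Proof of Lemma 4.3

Let $H_n$ and $F_n$ be the numbers of class 2 arms seen to be good and bad at step $n$. The nominal mean of $H_n$ is $\bar H=(2(1-\kappa)+o(1))K$. Put $h=(H_n-\bar H)/(\varepsilon K)$. Let $X(t)$ be piecewise linear, with $X(0)=0$ and increments $(F_n-K/P)/(\varepsilon K)$. The other variables are extended as step functions.

Waiting arms of a class are served oldest first. The waiting class 2 arms are therefore those seen to be bad during an interval $(t-b,t]$, with one cohort possibly counted fractionally. Write $b=1+\varepsilon u$. Counting arms gives
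$$h(t)=-u(t)-X(t)+X(t-b)+o(1). \tag{15}$$

In a calm window, the lowest activated index is within a bounded number of age levels of 1. Hence all held arms are activated, $\sigma=0$, and $y,u,h,X$ are $o(1)$. Replacing these variables by zero for $t\le0$ changes the equations below by $o(1)$.

Let $R=(4c+2)\sup_{\ell\le\tau+1}\|\Theta_\ell\|_{TV}$. We prove by induction on the step that all held arms are activated, that $|u|\le4c+1$, and that
$$|X(s)-X(s')|\le R\quad\text{whenever }|s-s'|\le\tau+1. \tag{16}$$
Implicit constants may depend on $R$. By (15), $h=O(1)$ at all earlier steps.

**Class 1.** The budget constraint and (ii) show that the number of class 1 arms seen to be bad at an earlier step $j$ is
$$K-\varepsilon K(h-\delta\sigma)-(F_j-K/P)+O(KP^{-3/4})=K(1+O(\varepsilon)). \tag{17}$$
Let $a$ be the current largest waiting age. The latest $a-1$ cohorts are intact. Together with the oldest cohort and the held arms, they make up the class. Summing (17), using (16), and dividing by $\varepsilon PK$ gives
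$$y(t)=\int_{t-\tau}^t(h-\delta\sigma)\,ds+o(1). \tag{18}$$
Thus $|y(s)-y(s')|=O(|s-s'|)+o(1)$, and in particular $|y|\le4$ at the current step.

**The activation threshold.** By (16), only $O(\varepsilon K)$ waiting class 2 arms have age $P+O(\sqrt P)$. Consider any level between $I_1(a-2)$ and $I_1(a)$. Apart from waiting class 1 arms, the number of arms above that level is $M-K+O(\varepsilon K)$.

By (17), the lowest activated index therefore lies between $I_1(a-2)$ and $I_1(a)$. All held arms are activated, and (7) holds. By (5), the class 2 activation age is $P+(cy+o(1))\sqrt P$. Since $y$ changes by $o(1)$ over $O(\sqrt P)$ steps, we may take
$$u=cy+o(1). \tag{19}$$

**Class 2.** An arm that has waited $xP$ steps is bad with probability $k(x)=(1+e^{-x})/2$. These probabilities sum to $N_2/2-\varepsilon K\zeta$. Write the sum as an integral, with error $O(K/P)$, and subtract its nominal value. Integration by parts gives
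$$X(t)-k(b)X(t-b)-\tfrac12\int_0^be^{-x}X(t-x)\,dx=-\kappa u-\zeta+o(1). \tag{20}$$
The subtracted terms form a probability average that puts weight $O(1/P)$ on the latest step. So the new value $X(t)$ is within $O(1)$ of the preceding ones.

We next replace $b$ by 1. Replacing $k(b)$ by $\kappa$, together with the upper limit of integration by 1, costs $O(\varepsilon)$. To treat $X(t-b)$, let $\Omega$ be the modulus of continuity of $X$ up to the current time.

The integral in (20), taken over $[0,1]$, is $O(1)$-Lipschitz in $t$. By (18), (19) and (i), subtracting (20) at two times gives
$$\Omega(r)\le\kappa\,\Omega(r+O(\varepsilon))+O(r+\eta)+o(1).$$
Since $\kappa<1$ and $\Omega(r)=O(1+r)$, iteration yields $\Omega(r)=O(r+\eta)+o(1)$. Hence $X(t-b)-X(t-1)=O(\eta)+o(1)$.

Equations (20) and (15) become
$$X-\varpi*X=-\kappa cy-\zeta_0+e_1,\qquad h=-cy-X+X(\cdot-1)+e_2,$$
with $|e_1|,|e_2|=O(\eta)+o(1)$. For small $\eta_0$ and large $P$ we have $|e_1|\le1$. The identity
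$$X-X(\cdot-\ell)=\Theta_\ell*(-\kappa cy-\zeta_0+e_1)$$
then gives (16), which closes the induction. Taking $\ell=1$ gives $h=-cS*y+\Theta*\zeta_0+O(\eta)+o(1)$. Substitution in (18) proves (6). ∎

## References

1. S. H. A. Ahmad, M. Liu, T. Javidi, Q. Zhao and B. Krishnamachari. Optimality of myopic sensing in multichannel opportunistic access. *IEEE Trans. Inform. Theory*, 2009.
2. S. H. A. Ahmad and M. Liu. Multi-channel opportunistic access: a case of restless bandits with multiple plays. *Allerton Conference*, 2009.
3. A. M. Devraj, I. Kontoyiannis and S. P. Meyn. Differential temporal difference learning. arXiv:1812.11137.
4. M. I. Freidlin and A. D. Wentzell. *Random Perturbations of Dynamical Systems*. Springer.
5. N. Gast, B. Gaujal and C. Yan. Exponential asymptotic optimality of Whittle index policy. *Queueing Systems*, 2023.
6. S. Guha, K. Munagala and P. Shi. Approximation algorithms for restless bandit problems. *J. ACM*, 2010.
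7. Y. Hong, Q. Xie, Y. Chen and W. Wang. Restless bandits with average reward: breaking the uniform global attractor assumption. *NeurIPS*, 2023.
8. Y. Li. A proof of Ross's conjecture for two-site moving-target search. arXiv:2608.09368.
9. K. Liu, R. Weber and C. Zhang. Low-complexity algorithm for restless bandits with imperfect observations. arXiv:2108.03812.
10. K. Liu and Q. Zhao. Indexability of restless bandit problems and optimality of Whittle index for dynamic multichannel access. *IEEE Trans. Inform. Theory*, 2010.
11. K. Liu, Q. Zhao and B. Krishnamachari. Dynamic multichannel access with imperfect channel state detection. *IEEE Trans. Signal Process.*, 2010.
12. R. Meshram, D. Manjunath and A. Gopalan. On the Whittle index for restless multi-armed hidden Markov bandits. arXiv:1603.04739.
13. J. Niño-Mora. Restless bandits with imperfect binary feedback: PCL-indexability analysis and computation. arXiv:2606.11192.
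14. W. Ouyang, A. Eryilmaz and N. B. Shroff. Asymptotically optimal downlink scheduling over Markovian fading channels. *IEEE INFOCOM*, 2012.
15. I. M. Verloop. Asymptotically optimal priority policies for indexable and nonindexable restless bandits. *Ann. Appl. Probab.*, 2016.
16. R. R. Weber and G. Weiss. On an index policy for restless bandits. *J. Appl. Probab.*, 1990.
17. P. Whittle. Restless bandits: activity allocation in a changing world. *J. Appl. Probab.*, 1988.
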